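# From Black-Box Theories to Allowable Functions: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a theory that draws implications from finite datasets can be represented by a class of allowable functions. The main result of Mullainathan and Rambachan (2023) asserts that four axioms characterize such theories and guarantee the existence of anomalies. The characterization is false, even with two features and two outcomes, so the result cannot be proved at its stated strength. The necessity of the axioms and the existence of anomalies do hold in full generality. We identify a missing axiom and give a short proof of the corrected characterization when the feature space is countable or the theory's implications are compact sets. Some such qualification is unavoidable. With uncountably many features and infinitely many outcomes, no additional axioms that can be checked on countably many features at a time characterize the representable theories.

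## 1 Introduction

An algorithm that searches for the failures of a theory needs a tractable description of what the theory permits. Mullainathan and Rambachan (2023), henceforth MR, begin with a black box that reads a finite dataset and reports which outcomes remain possible at each feature value. Their Proposition 2.1 asserts that the black box satisfies four axioms exactly when it acts as if it were fitting a falsifiable class of "allowable functions." It also asserts that every such theory has an anomaly, meaning a minimal dataset that the theory rejects.

As a concrete test, consider the theory in Table 1. After one observation, it predicts that the outcome will repeat. It rejects every dataset with two observations, including those that confirm its prediction.

| Dataset $D$ | $T(a;D)$ | $T(b;D)$ |
|---|---|---|
| No observations | $\{0,1\}$ | $\{0,1\}$ |
| One observation, with outcome $0$ | $\{0\}$ | $\{0\}$ |
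| One observation, with outcome $1$ | $\{1\}$ | $\{1\}$ |
| More than one observation | $\varnothing$ | $\varnothing$ |

**Table 1:** A theory that satisfies the four axioms and has no representation.

*Notes:* The features are $a,b$ and the outcomes are $0,1$. The entry $T(x;D)$ lists the outcomes permitted at feature $x$ given dataset $D$.

This theory satisfies all four axioms. Yet it can have no allowable function, since the function's values at $a$ and $b$ would form a rejected dataset. The empty class does not represent it either, since the theory permits some outcomes. MR's proposition therefore has no proof as stated. What can be proved in its place?

Our main contribution is a corrected representation result with a short proof. The missing axiom, which we call *coherence*, requires a theory to accept any observation that it has just declared possible. A coherent theory can extend any dataset it accepts by one more feature, and repeating this step produces an allowable function. The repetition succeeds if there are countably many features or if the sets of permitted outcomes are compact.

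We then show that neither change to the statement can be dropped. Every representable theory is coherent. Moreover, adding coherence alone repairs the statement precisely on domains with countably many features or finitely many outcomes. On every other domain, no list of local axioms repairs it.

The closest earlier work is MR's own argument. The same statement appears in Mullainathan and Rambachan (2024), and we know of no other proof or earlier correction.[1] We keep their candidate class of allowable functions, and our proofs of necessity and of the existence of anomalies are essentially theirs. Their candidate class resembles the empirical content of a theory in Chambers, Echenique and Shmaya (2014).

Our other tools are also classical. Extending an assignment one variable at a time is the idea behind backtrack-free search in constraint satisfaction (Freuder, 1982; Dechter, 1992). Passing from finite to infinite assignments by compactness is standard (e.g., Rado, 1949), and Gonczarowski, Kominers and Shorrer (2020) develop that method for economic theory. The example in Section 4 is Waterhouse's (1972) empty inverse limit recast as a theory; see also Henkin (1950).

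[1] Our references to MR's numbering and proofs follow the version of May 5, 2023. We have not examined versions later than April 2024.

## 2 A Model of Black-Box Theories

In this section, we restate MR's framework and separate the true parts of their result from the false part.

### 2.1 Datasets, theories and anomalies

Fix non-empty sets $\mathcal X$ of features and $\mathcal Y$ of outcomes. An *observation* is a pair $(x,y)\in\mathcal X\times\mathcal Y$. A *dataset* is a finite, possibly empty, set of observations that gives no feature two outcomes.[2] A feature is *unseen* in a set of observations if it appears in none of them.

**Definition 2.1.** A *theory* $T$ assigns a set $T(x;D)\subseteq\mathcal Y$ to each feature $x$ and dataset $D$. A dataset $D$ is

i. *compatible* if $T(x;D)\ne\varnothing$ for every $x$;

ii. *incompatible* if $T(x;D)=\varnothing$ for every $x$;

iii. an *anomaly* if it is incompatible and deleting any one observation leaves a compatible dataset.

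MR also equip a theory with modeled contexts, which play no role in their result.

Let $\mathcal F$ be the set of all mappings $\mathcal X\to\mathcal Y$. We identify a mapping with its graph, so that $f$ fits $D$ exactly when $D\subseteq f$. A class $\mathcal G\subseteq\mathcal F$ *represents* $T$ if

$$T(x;D)=\{f(x): f\in\mathcal G,\ D\subseteq f\}\quad\text{for all }x\text{ and }D. \tag{1}$$

The class is *falsifiable* if some dataset is contained in none of its members. A falsifiable class is necessarily a proper subset of $\mathcal F$.

[2] MR's definition does not address empty datasets or conflicting observations. We exclude conflicts because a conflicting pair would meet the non-triviality requirements for reasons unrelated to the theory. Our counterexamples survive if the empty dataset is excluded. They also survive if conflicts are admitted, on setting $T=\varnothing$ at conflicting datasets.

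### 2.2 Axiomatization

MR impose the following axioms.

**Axiom 1** (Compatibility). Every dataset is compatible or incompatible.

**Axiom 2** (Consistency). If $D$ is compatible and $(x,y)\in D$, then $T(x;D)=\{y\}$.

**Axiom 3** (Refinement). If $D\subseteq D'$, then $T(x;D')\subseteq T(x;D)$ for every $x$.

**Axiom 4** (Non-trivial implications). $T(x;D)\neq\mathcal Y$ for some $D$ and some $x$ unseen in $D$.

In this terminology, their result reads as follows.

**Claim** (MR, Proposition 2.1). *(i) A theory satisfies Axioms 1-4 if and only if a falsifiable class represents it. (ii) Every theory satisfying Axioms 1-4 has an anomaly.*

We will use two consequences of the axioms. First, Axiom 3 makes every subset of a compatible dataset compatible. Second,

$$D\cup\{(x,y)\}\text{ is a compatible dataset}\quad\Longrightarrow\quad y\in T(x;D), \tag{2}$$

because Axioms 2 and 3 give $\{y\}=T(x;D\cup\{(x,y)\})\subseteq T(x;D)$.

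### 2.3 Existence of anomalies and failure of the representation

Part (ii) of the Claim and one direction of part (i) hold on every domain. The other direction fails on every domain with at least two features and two outcomes. Appendix A contains complete proofs of all our results.

**Proposition 2.2.**

*i. If $\mathcal G$ represents $T$, then $T$ satisfies Axioms 1-3. If $\mathcal G$ is also falsifiable, then $T$ satisfies Axiom 4.*

*ii. Every theory satisfying Axioms 1-4 has an anomaly.*

**Proposition 2.3.** *If $|\mathcal X|\ge2$ and $|\mathcal Y|\ge2$, then some theory satisfies Axioms 1-4 and is represented by no class.*

The gap in MR's argument is easy to locate. They call a mapping allowable if it fits no incompatible dataset, and they take for granted that every compatible dataset is fitted by an allowable mapping. The proof of their Lemma A.1 then infers that a mapping is allowable because it fits one compatible dataset. But the mapping may also fit a second dataset that is incompatible. In Table 1, the zero function fits both the compatible dataset $\{(a,0)\}$ and the incompatible dataset $\{(a,0),(b,0)\}$.

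## 3 Coherence and Allowable Functions

The theory in Table 1 permits an outcome and then rejects it once it is observed. In this section, we rule out that behavior and recover the representation.

### 3.1 The missing axiom

**Axiom C** (Coherence). If $x$ is unseen in $D$ and $y\in T(x;D)$, then $D\cup\{(x,y)\}$ is compatible.

Coherence is the converse of (2) at unseen features. If instead $x$ appears in $D$ and $y\in T(x;D)$, then $D$ is compatible by Axiom 1 and contains $(x,y)$ by Axiom 2. Axioms 1-3 and C therefore give, for all $x$, $y$ and $D$,

$$y\in T(x;D)\quad\Longleftrightarrow\quad D\cup\{(x,y)\}\text{ is a compatible dataset}. \tag{3}$$

Such a theory is determined by its compatible datasets.

### 3.2 Representation result

**Proposition 3.1.** *Suppose that either*

*(a) $\mathcal X$ is finite or countably infinite, or*

*(b) $\mathcal Y$ is a Hausdorff space and every set $T(x;D)$ is compact.*

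*Then,*

*i. $T$ satisfies Axioms 1-3 and C if and only if some class represents it.*

*ii. $T$ satisfies Axioms 1-4 and C if and only if some falsifiable class represents it.*

Condition (b) is automatic when $\mathcal Y$ is finite and discrete. When outcomes are choice probabilities or mixed strategies over finitely many actions, it asks only that each $T(x;D)$ be closed. It requires no continuity in the features or the data.

By (3), the proof reduces to extending a compatible dataset to a mapping whose finite subsets are all compatible. At each new feature, we choose an outcome permitted by every finite subset of the observations chosen so far. Refinement, together with (a) or (b), supplies such an outcome, and coherence lets us add it.

Without (a) or (b), the axioms still have an exact meaning. For non-empty $S\subseteq\mathcal X$, let $T|_S$ be the theory obtained by considering only features in $S$ and datasets built from them.

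**Corollary 3.2.** *On any domain, $T$ satisfies Axioms 1-3 and C if and only if, for every non-empty countable $S\subseteq\mathcal X$, some class of mappings $S\to\mathcal Y$ represents $T|_S$.*

### 3.3 Implications for anomaly generation

MR's adversarial procedure relies on a dataset being compatible exactly when some allowable function fits it. No class has this property for the theory in Table 1. Under the hypotheses and axioms of Proposition 3.1, the property follows from (1). It also holds for any theory that is specified by a function class from the outset.

**Example: choice under uncertainty** Let the features be menus of two lotteries and the outcomes be choice probabilities. In MR's simulations, each utility function in a parametric family determines a logit choice probability on every menu. The resulting theory is defined by (1), so it is coherent and representable. Our counterexamples do not affect that application. ▲

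## 4 The Limits of Local Axioms

Lotteries and games vary continuously, so it would be convenient to dispense with both (a) and (b). In this section, we show that this is impossible.

**Example: distinct outcomes** Let $\mathcal X$ be uncountable and let $\mathcal Y_0\subseteq\mathcal Y$ be countably infinite. For instance, take $\mathcal X=\mathcal Y=[0,1]$ and let $\mathcal Y_0$ consist of the rational outcomes. Consider the theory that outcomes lie in $\mathcal Y_0$ and different features have different outcomes:

$$T^\circ(x;D)=\{y: D\cup\{(x,y)\}\text{ is a one-to-one partial function into }\mathcal Y_0\}. \tag{4}$$

No finite dataset exhausts $\mathcal Y_0$, and this theory satisfies Axioms 1-4 and C. An allowable function, however, would inject an uncountable set into a countable one. ▲

One might respond by adding further axioms. The next definition covers every axiom whose violation can be exhibited by countably many queries to the black box. Coherence is one such axiom.

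**Definition 4.1.** An axiom is *local* if the following holds whenever a theory $T$ satisfying Axioms 1-4 violates it: for some non-empty countable $S\subseteq\mathcal X$, every theory $T'$ that satisfies Axioms 1-4 and has $T'|_S=T|_S$ also violates it.

**Proposition 4.2.** *Fix $\mathcal X$ and $\mathcal Y$.*

*i. Axioms 1-4 and C characterize the theories represented by a falsifiable class if and only if $\mathcal X$ is countable or $\mathcal Y$ is finite.*

*ii. If $\mathcal X$ is uncountable and $\mathcal Y$ is infinite, then no collection of local axioms, added to Axioms 1-4, characterizes those theories.*

The reason is that $T^\circ$ agrees with a representable theory on each countable set of features. Local conditions such as compactness can therefore be sufficient for a representation on these domains, but they cannot be both necessary and sufficient.

## 5 Conclusion

MR's four axioms guarantee that a theory has anomalies, but not that it has allowable functions. Once the theory is also required to accept the observations it permits, the representation follows from a single extension step, provided that the features are countable or the implications are compact. Outside these cases, a researcher who starts from a black-box theory needs a separate argument that its allowable functions exist.

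## A Omitted Proofs

We use two textbook facts, both only for case (b) of Proposition 3.1. The first is Zorn's lemma: a non-empty family of sets that is closed under unions of non-empty chains has a maximal member. The second is the finite intersection property: a non-empty family of compact subsets of a Hausdorff space has a common point if each finite subfamily does.

### Proof of Proposition 2.2

For part (i), suppose $\mathcal G$ represents $T$. By (1), $D$ is compatible if some member of $\mathcal G$ contains it and incompatible otherwise. This gives Axiom 1. Axiom 2 holds because every $f\supseteq D$ takes the values recorded in $D$. Axiom 3 holds because a mapping that contains $D'$ contains its subsets.

If $\mathcal G$ is falsifiable, choose a minimal dataset $E$ contained in none of its members. If $E=\varnothing$, then $\mathcal G$ is empty and $T(x;\varnothing)=\varnothing\neq\mathcal Y$ for any $x$. Otherwise pick $(x,y)\in E$ and put $D=E\setminus\{(x,y)\}$. Then $x$ is unseen in $D$, and $y\notin T(x;D)$ by (1). In both cases Axiom 4 holds.[3]

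For part (ii), Axiom 4 provides a dataset $D$, an unseen feature $x$ and an outcome $y\notin T(x;D)$. By (2) and Axiom 1, the dataset $D\cup\{(x,y)\}$ is incompatible. Being finite, it has a minimal incompatible subset. All proper subsets of that subset are compatible by Axiom 1, so it is an anomaly. □

[3] Proposition 2.2 also holds if conflicting datasets are admitted and, as in MR, the class must be a proper subset of $\mathcal F$. The only new case is that $E$ contains a conflicting pair $\{(x,y),(x,y')\}$. Axiom 4 then holds for this pair and any other feature. If there is no other feature, $\mathcal G\neq\mathcal F$ gives $T(x;\varnothing)\ne\mathcal Y$.

### Proof of Proposition 2.3

For all $x$, $x'$ and $y$, set $T(x;\varnothing)=\mathcal Y$ and $T(x;\{(x',y)\})=\{y\}$. Set $T(x;D)=\varnothing$ whenever $|D|\ge2$. Axioms 1 and 2 are immediate. Axiom 3 holds because $D\subsetneq D'$ forces $D=\varnothing$ or $|D'|\geq2$. Axiom 4 holds because $T(x;\{(x',y)\})=\{y\}\ne\mathcal Y$ for $x\ne x'$.

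Suppose $\mathcal G$ represents $T$. Since single observations are compatible, $\mathcal G$ has a member $f$. Take $x\neq x'$ and $D=\{(x,f(x)),(x',f(x'))\}$. Then (1) gives $f(x)\in T(x;D)=\varnothing$, a contradiction. □

### Proof of Proposition 3.1

Suppose $\mathcal G$ represents $T$. Proposition 2.2(i) gives Axioms 1-3. If $y\in T(x;D)$, then some member of $\mathcal G$ contains $D\cup\{(x,y)\}$, so this dataset is compatible. This gives Axiom C.

Conversely, assume Axioms 1-3 and C. Call a set of observations *admissible* if all its finite subsets are compatible datasets. In particular, an admissible set gives no feature two outcomes. Every compatible dataset is admissible. So is the union of a non-empty chain of admissible sets, since each finite subset of the union lies in one member of the chain.

Let $\mathcal F^T$ be the class of admissible mappings. If $f\in\mathcal F^T$ contains $D$, then $f(x)\in T(x;D)$ by (3). If $y\in T(x;D)$, then $D\cup\{(x,y)\}$ is a compatible dataset by (3). To obtain (1), it remains to extend an arbitrary compatible dataset $D_0$ to an admissible mapping.

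Let $g$ be admissible, and finite in case (a). Let $x$ be unseen in $g$. For any finite sets $E_1,\dots,E_k\subseteq g$, Axiom 3 and admissibility give

$$T(x;E_1)\cap\dots\cap T(x;E_k)\ \supseteq\ T(x;E_1\cup\dots\cup E_k)\ \neq\ \varnothing .$$

Hence the sets $T(x;E)$, for finite $E\subseteq g$, have a common point $y$: in case (a) there are finitely many of them, and in case (b) they are compact. By Axiom C, every $E\cup\{(x,y)\}$ is compatible. Thus $g\cup\{(x,y)\}$ is admissible.

In case (a), list the features unseen in $D_0$, apply this step to each in turn starting from $D_0$, and take the union. In case (b), Zorn's lemma gives a maximal admissible set containing $D_0$, and the step shows that it has no unseen feature. Either way we obtain an admissible mapping containing $D_0$. This proves part (i).

For part (ii), let $\mathcal G$ represent $T$. If $\mathcal G$ is falsifiable, Axiom 4 holds by Proposition 2.2(i). If Axiom 4 holds, Proposition 2.2(ii) gives an incompatible dataset, and by (1) no member of $\mathcal G$ contains it. Part (ii) now follows from part (i). □

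### Proof of Corollary 3.2

A violation of Axiom 1 involves one dataset and two features. So $T$ satisfies Axiom 1 if and only if all its countable restrictions do. When this holds, a dataset with features in $S$ is compatible with $T$ exactly when it is compatible with $T|_S$. Each instance of Axioms 2, 3 and C then involves finitely many features. Therefore $T$ satisfies Axioms 1-3 and C if and only if all its countable restrictions do. Apply case (a) of Proposition 3.1(i) to each restriction. □

### Proof of Proposition 4.2

If $\mathcal X$ is countable or $\mathcal Y$ is finite, the characterization is Proposition 3.1(ii), with the discrete topology on $\mathcal Y$ in the second case. Suppose from now on that $\mathcal X$ is uncountable and $\mathcal Y$ is infinite, and define $T^\circ$ by (4).

Call a dataset *injective* if it is a one-to-one partial function into $\mathcal Y_0$. If $D$ is not injective, every $T^\circ(x;D)$ is empty. If $D$ is injective, then $T^\circ(x;D)$ consists of the recorded outcome when $x$ appears in $D$, and of the infinitely many unused elements of $\mathcal Y_0$ otherwise. So the compatible datasets are exactly the injective ones, and Axioms 1, 2 and C follow. Axiom 3 holds because subsets of injective datasets are injective. Axiom 4 holds because $y\notin T^\circ(x;\{(x',y)\})$ for $y\in\mathcal Y_0$ and $x\ne x'$.

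Since some datasets are compatible, a class representing $T^\circ$ would have a member $f$. Every finite subset of $f$ would be compatible by (1), so $f$ would inject $\mathcal X$ into $\mathcal Y_0$. This is impossible, which proves part (i).

For part (ii), suppose that Axioms 1-4 and some local axioms characterize the theories represented by a falsifiable class. Then $T^\circ$ violates one of the local axioms. Take $S$ as in Definition 4.1, enlarged if necessary to contain two features. Let $\mathcal G_S$ consist of the mappings in $\mathcal F$ whose restriction to $S$ is an injection into $\mathcal Y_0$, and let $T'$ be the theory that $\mathcal G_S$ represents. No member of $\mathcal G_S$ gives two features of $S$ the same outcome, so the class is falsifiable. Hence $T'$ satisfies Axioms 1-4 and all the local axioms.

Because $S$ is countable and $\mathcal Y_0$ is infinite, a dataset with features in $S$ extends to a member of $\mathcal G_S$ exactly when it is injective. Comparing (1) with (4) gives $T'|_S=T^\circ|_S$. By the choice of $S$, $T'$ violates one of the local axioms, a contradiction. □
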